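# A Short Proof for the Fast Learning of Descriptive Restricted Regular Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the task of generalizing the language of a single-occurrence automaton, as little as possible, to a *single-occurrence regular expression* (SORE). The main theorem of Freydenberger and Kötzing states that this can be done in time $O(nm)$, for $n$ letters and $m$ transitions. We give a short, self-contained proof based on a new top-down algorithm.

A new algorithm is necessary, because the printed one fails on a sample of three words. The two additional guarantees in the original theorem are also incompatible with each other, and we show that either can be met in time $O(nm)$. Finally, we repair the linear-time algorithm for *chain regular expressions* (CHAREs).

**Keywords** descriptive generalization, single-occurrence regular expression, chain regular expression, Glushkov automaton

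## 1 Introduction

This paper revisits a line of work on inferring XML schemas from positive examples. Its basic task is to turn a finite sample of words into a short regular expression that covers the sample without generalizing needlessly.

Bex et al. [2] proposed SOREs and CHAREs as hypotheses. They first summarize the sample in a single-occurrence automaton (SOA), following García and Vidal [6], and then convert this automaton into an expression. Freydenberger and Kötzing [5] asked for a *descriptive* result, one whose language is inclusion-minimal. According to their main theorem [5, Theorem 27], the algorithm `Soa2Sore` finds a descriptive SORE in time $O(nm)$, preserving both the strongly connected components and the successors of the source. Their Theorem 21 states that `Soa2Chare` finds a descriptive CHARE in time $O(m)$. Later work builds on `Soa2Sore` [7], and we know of no other proof of either theorem.

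These statements cannot be proved literally. Both algorithms, as printed, can return expressions that are not descriptive, and on some inputs no SORE has both preservation properties. We prove that descriptive SOREs and CHAREs can nevertheless be found within the claimed time bounds, for every SOA, and that either preservation property can be prescribed.

The proof for SOREs rests on an auxiliary graph $D$, which is computed from the SOA in linear time. If the SOA comes from a SORE, then $D$ displays the outer structure of that SORE. Our algorithm splits the alphabet as $D$ suggests. Every SORE between the input and the output must split in the same way, so minimality follows by induction. The argument needs no $\varepsilon$-vertices, no automata labeled with expressions, and no unit-cost set operations.

Several ingredients are borrowed. Extraction, contraction, the "bend" step in our Rule 7 and the levels in Section 4 come from [5]. Removing the edges from last to first letters goes back to the star normal form of Brüggemann-Klein [3] and to Caron and Ziadi [4]. Lemma 4 is related in spirit to the characterization of minimal cograph completions by Lokshtanov et al. [8].

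Section 2 fixes notation, and Section 3 gives the counterexamples. Sections 4 and 5, which are independent, treat CHAREs and SOREs. Section 6 concludes.

## 2 Preliminaries

### 2.1 SOREs, CHAREs and SOAs

Regular expressions are built from letters, $\varepsilon$ and $\emptyset$ with union $\mid$, product (concatenation), $^+$ and $?$. An expression or automaton is *nullable* if its language contains $\varepsilon$.

**Definition 1** A *SORE* is a regular expression in which no letter occurs twice. A *CHARE* is a SORE that is a product of *plain* factors $(a_1\mid\dots\mid a_k)$ and *iterated* factors $(a_1\mid\dots\mid a_k)^+$, each possibly followed by $?$.

**Definition 2** A *SOA* is a directed graph on a set $V$ of letters, a source `src` and a sink `snk`, with every letter on a path from `src` to `snk`. It accepts the words spelled by these paths.

We call all arcs *transitions*, and reserve *edge* for arcs between letters. Graph notions refer to the letters and edges only. "Connected" means weakly connected, and a single vertex counts as strongly connected. We write $F$ for the *first* letters (successors of `src`) and $L$ for the *last* letters (predecessors of `snk`).

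Inputs without letters are trivial, so we assume $V\neq\emptyset$. The symbols $\varepsilon$ and $\emptyset$ can then be eliminated from every relevant SORE, and we assume this has been done.

By the classical Glushkov construction (see [1]), the language of a SORE is accepted by the SOA with the same first letters, last letters and nullability, and with the following edges:

- each subexpression $\alpha\beta$ creates all edges from last letters of $\alpha$ to first letters of $\beta$;
- each subexpression $\alpha^+$ creates all edges from last letters of $\alpha$ to first letters of $\alpha$.

We identify a SORE with this SOA. A word determines its path, so language inclusion of SOAs is the same as inclusion of their transitions. We write $A\subseteq B$ for both, and $A\equiv B$ for equality.

The SOA $A?$ adds $\varepsilon$ to $A$, and $A^+$ adds the edges $L\times F$. For $\emptyset\ne U\subseteq V$, the *extraction* $A[U]$ is the non-nullable SOA with the edges inside $U$. A letter is first in $A[U]$ if it is in $F$ or has an edge from outside $U$. It is last if it is in $L$ or has an edge leaving $U$. Extraction is monotone in $A$.

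The following facts can be read off the Glushkov construction.

- **(G1)** Extracting the alphabet of one factor from a product gives that factor, without $\varepsilon$.
- **(G2)** Let $\gamma=\gamma'\langle\sigma\rangle$ arise by substituting a non-nullable $\sigma$ with alphabet $Z$ for a letter $z$ of $\gamma'$. Contracting $Z$ in $\gamma$ gives $\gamma'$, except possibly for the loop at $z$. Moreover, $\gamma[Z]\equiv\sigma^+$ if $\gamma'$ has this loop, and $\gamma[Z]\equiv\sigma$ otherwise.
- **(G3)** A union is disconnected, and a product is not strongly connected. So, ignoring outer $?$s, a strongly connected SORE is a letter or has the form $\alpha^+$.

### 2.2 Descriptivity

**Definition 3** A SORE $\delta$ is *descriptive* of a SOA $A$ if $A\subseteq\delta$ and every SORE $\gamma$ with $A\subseteq\gamma\subseteq\delta$ satisfies $\gamma\equiv\delta$. Descriptive CHAREs are defined in the same way.

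This covers finite samples, since a SORE contains a sample exactly if it contains the least SOA that accepts it.

### 2.3 Heads

A set of vertices in a directed graph is *closed* if no edge enters it from outside. A *source component* is a closed strongly connected component. A *block* is a non-empty closed set that induces a disconnected or a strongly connected graph. A *head* is an inclusion-maximal block.

**Lemma 4**

1. *A head can be found in linear time. If there are several source components, the head found is disconnected and contains all of them.*
2. *Let $G\subseteq G'$ have the same vertices, and let $X$ be a head of $G$ that is also a block of $G'$. Let $X'$ be a block of $G'$ such that, in $G'$, every source component reaches every vertex outside $X'$. Then $X=X'$.*

The condition on the block $X'$ holds, in particular, if every vertex of $X'$ reaches every vertex outside it.

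*Proof.* (1) Contract the strongly connected components [9]. If there is only one source, it is the only block. Otherwise, let $R$ be the set reachable from one fixed source, and let $K_1,\dots,K_r$ be the connected components of the rest. Start with $X=\bigcup K_i$ and scan $R$ in topological order. Add a vertex if all its predecessors are in $X$ and, after its addition, some $K_i$ still has no edge into $X\cap R$. This takes linear time if we mark and count the $K_i$ that have such an edge.

The final set $X$ is closed, is disconnected, and contains all sources. Let $U\supsetneq X$ be closed. The earliest vertex of $U\setminus X$ failed the second test, so every $K_i$ has an edge into the connected set $U\cap R$. Thus $U$ is connected and has several sources, so it is not a block.

(2) Suppose that $X$ has a vertex outside $X'$. Then $X$ contains all source components of $G'$ and is connected in $G'$. It is not strongly connected, because $X\cap X'$ is a non-empty proper closed subset. This contradiction shows $X\subseteq X'$. If $X'$ is strongly connected in $G'$, equality follows because $X$ is closed. Otherwise $X'$ is a block of $G$, and equality follows by maximality. □

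## 3 Descriptivity versus Soa2Sore and Soa2Chare

This section explains why the statements of [5] have to be amended. The later proofs do not depend on it.

**Proposition 5**

1. *`Soa2Sore` does not always return a descriptive SORE.*
2. *For some SOA $A$, no SORE containing $A$ has both the strongly connected components and the first letters of $A$.*
3. *`Soa2Chare` does not always return a descriptive CHARE.*

*Proof.* (1) Take the SOA of $(a?b)?c$, which accepts $\{abc,bc,c\}$. The subroutine "addEpsilon" routes the transitions from `src` to $b$ and $c$ through one $\varepsilon$-vertex. Neither this vertex nor $a$ has a non-trivial exclusive set. So the two are merged into $(a\mid\varepsilon)$, which is split off. The same then happens to $b$. The output is equivalent to $a?b?c$ and contains $ac$, although the input was already a SORE language.

(2) Let $A$ be the acyclic SOA accepting $\{abc,ac,bc\}$. A SORE with the same components has no $^+$ above two letters. If it generates $abc$, it therefore has no union. The words $bc$ and $ac$ then force nullable subexpressions with the alphabets $\{a\}$ and $\{b\}$. So it generates $c$, which is not a first letter of $A$.

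(3) For the SOA of $a^+c\mid b$, the levels are $\{a^+,b\}$ and $\{c\}$, and the output is $a^+?\,b?\,c?$. The CHARE $a^+?\,(b\mid c)$ is strictly smaller and contains the input. □

## 4 Descriptive CHAREs

It suffices to change the order of the factors within the levels of `Soa2Chare`. Contract the strongly connected components of $A$, and let the *level* of a component be the length of a longest path to it from `src`. Go through the levels in increasing order. For each level, output *first* one plain factor with all its letters that lie on no cycle, if there are any. *Then* output one iterated factor for each remaining component of the level. Finally, append $?$ to each factor that some transition of $A$ jumps over.

**Theorem 6** *For a SOA $A$ with $m$ transitions, this algorithm finds a descriptive CHARE $\delta$ in time $O(m)$.*

*Proof.* Components and levels take linear time, and one left-to-right scan finds the factors that are jumped over. Clearly $A\subseteq\delta$.

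Let $\gamma$ be a CHARE with $A\subseteq\gamma\subseteq\delta$. The iterated factors of a CHARE are its strongly connected components that contain an edge, so they are the same in $\gamma$ and $\delta$. In any CHARE, each letter reaches all letters of later factors. Hence $\gamma$ can neither split a plain factor of $\delta$ nor change the order of factors. It can only merge consecutive plain factors.

If two plain factors of $\delta$ are consecutive, the first is an entire level and the second lies on the next level. An edge of $A$ joins them, so they cannot be merged. Thus $\gamma$ has the factors of $\delta$, and each $?$ of $\delta$ is forced by a transition of $A$. □

## 5 Descriptive SOREs

### 5.1 SORE Algorithm

Call a subset of $V\setminus L$ *detachable* if every edge between it and the other letters, in either direction, ends in $F$. There is a largest detachable set $P=P(A)$. To find it, delete all edges into $F$ and take the connected components without a last letter. The letters of $F\setminus P$ are the *anchors* of $A$.

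The graph $D=D(A)$ has vertex set $V$. For each edge $u\to v$ of $A$, it contains
$$u\to v\ \text{ if } v\notin F,\qquad\qquad v\to u\ \text{ if } u\in P.$$
For example, $a?(b\mid c)d$ has $P=\{a\}$ and anchors $b,c$, and the edges of $D$ lead from both anchors to $a$ and to $d$.

The algorithm $\mathtt{Sore}(A)$ uses the first applicable rule below, and appends $?$ to the result if $A$ is nullable. Its mirror image $\mathtt{Sore}^R$ reverses the input, runs $\mathtt{Sore}$, and reverses the output.

**One letter.**

- **Rule 1.** If $V=\{a\}$, return $a^+$ if $a$ has a loop, and $a$ otherwise.

**$D$ is disconnected.** Let $\Gamma$ arise from $A$ by contracting each connected component of $D$. In these three rules, $Y=V\setminus X$.

- **Rule 2.** If $A$ is disconnected, let $X$ be a connected component of $A$. Return $\mathtt{Sore}(A[X])\mid\mathtt{Sore}(A[Y])$, using $A[X]?$ and $A[Y]?$ instead if $A$ is nullable.
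- **Rule 3.** If $A$ is nullable and $\Gamma$ is not strongly connected, let $X$ be the set of letters in a head of $\Gamma$. Return $\mathtt{Sore}(A[X]?)\cdot\mathtt{Sore}(A[Y]?)$.
- **Rule 4.** Otherwise, let $X$ be a connected component of $D$. Return $(\mathtt{Sore}(A[X]^+)\mid\mathtt{Sore}(A[Y]^+))^+$.

**$D$ is connected and there are several anchors.**

- **Rule 5.** Find a head $Z$ of $D$. Obtain $A'$ by contracting $Z$ to a new letter $z$, which gets a loop exactly if $A[Z]$ is connected. Let $\delta'=\mathtt{Sore}(A')$. Let $B=A[Z]^+$ if $\delta'$ has a loop at $z$, and $B=A[Z]$ otherwise. Return $\delta'\langle\mathtt{Sore}(B)\rangle$.

**There is a single anchor $z$.** Let $X$ be the largest detachable set that is closed in $A$. Let $Y$ consist of the letters outside $F$ that cannot reach $F$, and let $Z=V\setminus(X\cup Y)$.

- **Rule 6.** If $Z\ne V$, return $\mathtt{Sore}(A[X]?)\cdot\mathtt{Sore}(A[Z])\cdot\mathtt{Sore}^R(A_Y)$, omitting factors with an empty alphabet. Here $A_Y=A[Y]?$ if $Z$ meets $L$, and $A_Y=A[Y]$ otherwise.
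- **Rule 7.** Otherwise, let $W\supseteq L$ be the set reachable from $L$ along edges that do not end in $F$. Let $L'$ consist of $L$ and the letters of $W$ with an edge into $F$. Obtain the non-nullable SOA $B$ from $A$ by making $L'$ the set of last letters and deleting the edges in $L'\times F$. Return $\mathtt{Sore}(B)^+$.

**Theorem 7** *Given a SOA $A$ with $n$ letters and $m$ transitions, each of the following can be computed in time $O(nm)$:*

- *(a) a descriptive SORE with the same successors of the source as $A$, namely $\mathtt{Sore}(A)$;*
- *(b) a descriptive SORE with the same strongly connected components as $A$.*

By Proposition 5, one expression cannot always serve for both parts.

**Example 8** For $\{abc,bc,c\}$, we have $P=\{a,b\}$ and the single anchor $c$. Two uses of Rule 6 give $(a?b)?c$.

For $\{abc,ac,bc\}$, the anchors are $a$ and $b$, and they form the head of $D$. Rule 5 finds $\delta'=z^+c$, and Rule 4 treats the head. The result is equivalent to $(a\mid b)^+c$. The algorithm for part (b) returns $a?b?c$.

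### 5.2 Proof of Theorem 7(a)

We first describe $D$ for arbitrary SOAs, and then for SOREs. Note that $A$, $A?$ and $A^+$ have the same $F$, $L$, $P$ and $D$.

**Lemma 9**

1. *In $A$, every letter outside $P$ is reached from an anchor along edges that do not end in $F$, and every letter of $P$ reaches an anchor through $P$. Hence the source components of $D$ are the individual anchors.*
2. *If $U\neq\emptyset$ is closed in $D$, then $A[U]$ has the first letters $F\cap U$, we have $P(A[U])=P\cap U$, and $D(A[U])$ is the subgraph of $D$ induced by $U$.*

*Proof.* (1) Take a path from $F$ to a letter outside $P$. Its part from the last visit to $F$ onward cannot cross the boundary of $P$, so this part starts at an anchor. A path from $P$ to $L$ must leave $P$, and it does so into an anchor. Finally, no edge of $D$ ends in an anchor.

(2) Closedness means that all edges of $A$ entering $U$ end in $F$, and no edge leaving $U$ starts in $P$. This gives the first letters, and shows that $P\cap U$ is detachable in $A[U]$. Conversely, a detachable set of $A[U]$ has no edge leaving $U$, so it is detachable in $A$. The claim on $D$ follows. □

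The *spine* of a SORE is the following family of subexpressions. It contains the SORE itself, and with each member also its operands, except in the case of a non-nullable product $\alpha\beta$. We call such a member *rigid* and treat it as follows.

- If $\alpha$ is not nullable, only $\alpha$ joins the spine, and the letters of $\beta$ are *late*.
- If $\alpha$ is nullable, only $\beta$ joins the spine, and the letters of $\alpha$ are *early*.

The omitted factor is *pendant*. Spine expressions inside a non-nullable spine expression are non-nullable.

An *atom* is a maximal spine expression that is a letter or a rigid product. So a SORE is built from its atoms by $\mid$, $^+$, $?$ and products of nullable factors. In particular:

- **(G4)** If $\alpha^+$ has the atoms $\rho_1,\dots,\rho_r$, it has the same non-empty words as the non-nullable SORE $(\rho_1\mid\dots\mid\rho_r)^+$.

**Lemma 10** *Let $\gamma$ be a SORE.*

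1. *$P(\gamma)$ is the set of early letters, and the anchors are the letters that belong to the spine.*
2. *In $D(\gamma)$, the alphabet of each spine expression is closed, and each anchor in a rigid product reaches each letter of that product's pendant factor.*
3. *The connected components of $D(\gamma)$ are the alphabets of the atoms.*

*Proof.* First letters of a spine expression remain first in all larger spine expressions, including $\gamma$. Late letters are not first, and early letters are not last, in any spine expression. Also, each non-early letter of a spine expression reaches a last letter of that expression by a path that continues only through late letters. This follows by induction: the path needs extending only at a product with a late factor, and there it extends through that factor.

(1) An edge between an early and a non-early letter is created by a $^+$ on the spine, or by a spine product with a nullable left factor. It therefore ends in a first letter, so the early letters form a detachable set. The paths just described show that no other letter lies in a detachable set. The first letters that are not early are exactly the spine letters.

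(2) A $^+$ or a nullable product on the spine creates only edges from non-early letters to first letters, and these contribute nothing to $D(\gamma)$. So every edge of $D(\gamma)$ lies inside a rigid product and ends in its pendant factor. This gives closedness.

An anchor in a rigid product reaches all letters of its late factor by the paths above. All letters of an early factor reach the anchor in $\gamma$ through that factor, and $D(\gamma)$ reverses these paths.

(3) The atoms partition the letters, and by (2) each is closed and connected. □

*Proof of Theorem 7(a).* We treat the running time first and correctness second.

**Termination and running time.** Case 7 below shows that Rule 7 is always followed by Rule 6. Every other rule makes at most three calls, all on fewer letters, and their values of $|V|-1$ sum to at most that of the caller. (In Rule 5, Lemmas 4 and 9 give $2\le|Z|<|V|$.) Hence there are $O(n)$ calls, and all expressions have size $O(n)$.

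Each call uses a constant number of graph searches and at most one head computation. For instance, the set $X$ of Rule 6 is the complement of the set reachable from $L$ when edges not ending in $F$ may also be followed backwards.

Every SOA in the recursion has $O(m)$ transitions, apart from the edges $L\times F$ added by $^+$. We represent these by a flag, since they do not affect $P$ or $D$. A flagged SOA is strongly connected, so it is handled by Rule 1, 4, 5 or 7.

- Rule 4 passes on flagged SOAs, and Rule 7 deletes the flagged edges.
- In Rule 5, $A'$ is again flagged. If $Z$ meets $L$, then $A[Z]$ is connected and $B$ is flagged. Otherwise, no flagged edge lies inside $Z$.

So each call takes time $O(m)$, and the total is $O(nm)$.

**Correctness.** We prove three claims about $\delta=\mathtt{Sore}(A)$ by induction on the recursion.

- **(i)** $A\subseteq\delta$, and both have the same letters, first letters and nullability.
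- **(ii)** $P(\delta)=P$, and each connected component of $D$ is the alphabet of a spine expression of $\delta$.
- **(iii)** Every SORE $\gamma$ with $A\subseteq\gamma\subseteq\delta$ satisfies $\gamma\equiv\delta$.

Once (i) and (ii) are known, any such $\gamma$ has the first letters and nullability of $A$. With $F$ fixed, adding transitions can only shrink $P$, so $P(\gamma)=P$. Therefore $D\subseteq D(\gamma)\subseteq D(\delta)$. By (ii) and Lemma 10,

> $\gamma$ has the same anchors as $A$, and the alphabets of its atoms are the connected components of $D$.

We use this in every case. The recursive result on an alphabet $U$ is denoted $\delta_U$. Rule 1 is trivial. In Rules 2–4, both $X$ and $Y$ are closed in $D$, and $\delta_X,\delta_Y$ are on the spine of $\delta$. So (i) and (ii) follow from Lemma 9(2) and induction, and only (iii) remains for these rules.

*Case 2.* Substituting $\emptyset$ for the letters of $Y$ turns $\gamma$ into a SORE between the input and the output of the call on $X$. By induction, $\delta_X\subseteq\gamma$. Likewise, $\delta_Y\subseteq\gamma$.

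*Case 3.* The SORE $\gamma$ is connected, is not strongly connected, and has several atoms. Ignoring outer $?$s, it is thus a nullable product. After regrouping, $\gamma\equiv\alpha\beta$, where both factors are nullable and $\alpha$ is, ignoring $?$s, an atom, a union or an iteration.

Contract the atoms of $\gamma$ to obtain $\Gamma'\supseteq\Gamma$. The atoms of $\alpha$ form a block of $\Gamma'$, and each of them reaches every vertex outside this block. The chosen head of $\Gamma$ is also a block of $\Gamma'$: it is closed in $\delta$, and if it is disconnected in $\Gamma$, then $\delta_X$ is a union by Rule 2.

By Lemma 4, $\alpha$ has the alphabet $X$. Now (G1) gives $A[X]?\subseteq\alpha\subseteq\delta_X$ and $A[Y]?\subseteq\beta\subseteq\delta_Y$, and induction applies.

*Case 4.* Again $\gamma$ has several atoms. Ignoring outer $?$s, it is neither a union nor a nullable product, since otherwise Rule 2 or 3 would have applied. So it is an iteration. Let $\gamma_X$ be the $^+$ of the union of its atoms in $X$, and define $\gamma_Y$ likewise. By (G4), $\gamma$ has the same non-empty words as $(\gamma_X\mid\gamma_Y)^+$.

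Extraction gives $A[X]^+\subseteq\gamma_X\subseteq\delta_X^+$, and $\delta_X^+\equiv\delta_X$ by (G3). By induction $\gamma_X\equiv\delta_X$, and likewise for $Y$.

*Case 5.* The set $Z$ is closed in $D$ and contains all anchors. So $P\setminus Z$ is detachable in $A'$ and contains all first letters of $A'$ except $z$. Since $A'$ has an anchor, that anchor is $z$. Hence $\delta_Z$ is on the spine of $\delta$. Lemma 9(2) and induction now give (i) and $P\subseteq P(\delta)$, and therefore (ii).

The graph $D(B)$ is disconnected. By (ii) for $B$, the set $Z$ splits into the alphabets of several spine expressions of $\delta$. So $Z$ is a disconnected block of $D(\delta)$, and hence of $D(\gamma)$.

Let $\sigma$ be the smallest spine expression of $\gamma$ that contains all anchors. It has two spine operands and lies inside the only atom, so it is a non-nullable union. By Lemma 10(2), its alphabet is a block of $D(\gamma)$, and every anchor reaches every letter outside it. By Lemma 4, this alphabet is $Z$. Write $\gamma=\gamma'\langle\sigma\rangle$.

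We claim that $A'\subseteq\gamma'\subseteq\delta'$. By (G2), only the loop at $z$ needs checking, and $\gamma'$ has this loop exactly if $\gamma[Z]$ is connected.

- If $A'$ has the loop, then $A[Z]$ is connected, and so is $\gamma[Z]$.
- If $\delta'$ lacks the loop, then $B=A[Z]$ is disconnected. So is $\delta[Z]\equiv\delta_Z$, by Rule 2, and hence so is $\gamma[Z]$.

Induction gives $\gamma'\equiv\delta'$. If there is no loop at $z$, then $B\subseteq\sigma\subseteq\delta_Z$. If there is one, then $\gamma\equiv\gamma'\langle\sigma^+\rangle$ and $B\subseteq\sigma^+\subseteq\delta_Z^+\equiv\delta_Z$. A second use of induction finishes both cases.

*Case 6.* We have $z\in Z$ and $X\subseteq P$, and Lemma 9(1) gives $Y\cap P=\emptyset$. The only edges between the three parts lead from $X$ to $F\cap Z$ and from $Z\setminus P$ to $Y$. So $Z$ is closed in $D$, and (i) follows by Lemma 9(2) and induction. The early letters of $\delta$ are $X\cup(P\cap Z)=P$, which gives (ii).

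Since $\gamma$ has one anchor, its spine is a path. Delete the $?$s on this path. They lie above the atom, so only $\varepsilon$ is affected. Following the path to its first $^+$, or to $z$, shows that $\gamma$ has the same non-empty words as a product
$$\alpha\,\zeta\,\beta.\tag{$*$}$$
Here $\alpha$ is nullable, $\zeta$ is $z$ or a non-nullable iteration containing $z$, and $\alpha$ or $\beta$ may be absent.

The alphabet of $\alpha$ is closed and detachable in $\gamma$, hence in $A$, so it lies in $X$. The letters of $\beta$ cannot reach $F$, so they lie in $Y$. The factor $\zeta$ is strongly connected and contains $z$, so $\gamma\subseteq\delta$ puts its letters in $Z$. The three alphabets are therefore exactly $X$, $Z$ and $Y$.

If $\beta$ is present, it is nullable exactly if $Z$ contains a last letter, and $A$, $\gamma$ and $\delta$ agree on this. By (G1), induction applies to each factor (in mirror image for $\beta$).

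*Case 7.* The SOA $B$ has the same $F$ and $P$ as $A$, because $W$ avoids $P$ and only edges into $F$ were deleted. In $B$, no edge leaves $W$ or leads from $W$ to $F$. Consider the sets $X,Z,Y$ defined for $B$.

- If $z\notin L$, then $W$ avoids $F$, so $L'\subseteq Y$.
- If $z\in L$, then $W=V\setminus P$ by Lemma 9(1), so $X=P$ and $Z=\{z\}$.

In both cases Rule 6 applies to $B$. As $\mathtt{Sore}^R$ preserves last letters and nullability, the last letters of $\delta_0=\mathtt{Sore}(B)$ are exactly $L'$. The outer $^+$ restores the deleted edges, so (i) and (ii) hold.

Now write $\gamma$ in the form $(*)$. As before, the letters of $\alpha$ and $\beta$ lie in the sets $X$ and $Y$ of $A$, which are empty. So $\gamma$ has the same non-empty words as $\eta^+$ for some non-nullable SORE $\eta$.

Choose $\eta$ shortest, and write it in turn as a product $\alpha\zeta\beta$ of the form $(*)$. If $\zeta$ were an iteration and $\beta$ nullable or absent, the $^+$ of $\zeta$ would be redundant in $\eta^+$. So $\zeta=z$, or $\beta$ is present and not nullable. Either way,

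> no path of positive length in $\eta$ leads from a last letter to a first letter.

Edges of $A$ that do not end in $F$ belong to $\eta$. Hence every $w\in W$ is reachable in $\eta$ from a last letter. An edge of $A$ from $w$ into $F$ must then be created by the outer $^+$, which makes $w$ last in $\eta$. Together with $\gamma\subseteq\delta$, this shows that the last letters of $\eta$ are exactly $L'$.

So the edges of $\eta$ are those of $\gamma$ outside $L'\times F$. Thus $B\subseteq\eta\subseteq\delta_0$, and induction gives $\eta\equiv\delta_0$. □

### 5.3 Proof of Theorem 7(b)

We apply $\mathtt{Sore}$ only to strongly connected components and arrange the results by heads. What remains is to place the $?$s. A *bracketing* is an expression built from $x_1,\dots,x_k$, in this order, using only products and $?$. Its *brackets* are its subexpressions of the form $\alpha?$. We put $x_0=\mathtt{src}$ and $x_{k+1}=\mathtt{snk}$.

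**Lemma 11** *Let $C$ be an acyclic SOA on $x_1,\dots,x_k$ with $m$ transitions that accepts $x_1\cdots x_k$. In time $O(km)$, one can find a bracketing $\beta\supseteq C$ such that every bracketing $\eta$ with $C\subseteq\eta\subseteq\beta?$ contains $\beta$.*

*Proof.* For $k=0$, take the empty product. Otherwise, let $i\le k$ be largest such that no transition from a letter jumps over $x_i$; the index $1$ qualifies. Obtain $C'$ by deleting the transitions from `src` that jump over $x_i$. It accepts the words of $C$ that contain $x_i$. Let $x_j$ be the earliest target of a deleted transition, with $j=k+1$ if $C'=C$.

Recursively compute $\beta_1$ and $\beta_2$ for the projections of $C'$ to $x_1,\dots,x_{i-1}$ and to $x_{i+1},\dots,x_{j-1}$. Compute $\beta_3$ for the projection of $C$ to $x_j,\dots,x_k$. (To project, merge the earlier letters into `src` and the later ones into `snk`.) Put
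$$\beta=\beta_1x_i\beta_2\ \text{ if } C'=C,\qquad \beta=(\beta_1x_i\beta_2)?\,\beta_3\ \text{ otherwise.}$$
Then $C\subseteq\beta$, and there are $O(k)$ calls of cost $O(m)$.

Let $C\subseteq\eta\subseteq\beta?$. A word of $\beta?$ without $x_i$ has no letter before $x_j$. So every bracket of $\eta$ around $x_i$ contains $x_1,\dots,x_{j-1}$. By the choice of $i$, each letter after $x_i$ lies in a bracket that avoids $x_1$, and hence avoids $x_i$. Thus all factors to the right of $x_i$ are nullable, and all brackets around $x_i$ except the innermost are redundant. This leaves
$$\eta\equiv\eta_1x_i\eta_2\qquad\text{or}\qquad\eta\equiv(\eta_1x_i\eta_2)?\,\eta_3 .$$

If $C'=C$, we may assume the first form, since dropping the displayed $?$ shrinks $\eta$ and keeps $C\subseteq\eta$. Otherwise $\eta$ has the second form, and the transition from `src` to $x_j$ forces the bracket to end at $x_{j-1}$. In both cases, each $\eta_l$ lies between the corresponding projection and $\beta_l?$. By induction, it contains $\beta_l$. □

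*Proof of Theorem 7(b).* For non-nullable $A$, we construct a SORE $\delta\supseteq A$ with the same strongly connected components such that

> every SORE $\gamma$ with $A\subseteq\gamma\subseteq\delta?$ contains $\delta$.

Then $\delta$ is descriptive of $A$, and $\delta?$ is descriptive of $A?$. This covers all inputs.

*Case 1: $A$ is strongly connected.* Take $\delta=\mathtt{Sore}(A)$. By (G3) and (G4), the non-empty words of $\gamma$ form a SORE language, so part (a) applies.

*Case 2: $A$ is disconnected.* Take the union of the recursive results for the connected components, and argue as for Rule 2.

*Case 3: otherwise.* Repeatedly remove a head from the remaining graph. This partitions $V$ into $X_1,\dots,X_k$ with $k\ge2$. Let $\delta_i$ be the recursive result for $A[X_i]$.

Obtain $C$ by contracting each $X_i$ to a letter $x_i$ without a loop. Add all transitions $x_i\to x_{i+1}$, and add $x_{i-1}\to x_{i+1}$ whenever $\delta_i$ is nullable. Take $\beta$ from Lemma 11, and let $\delta$ arise by substituting $\delta_i$ for each $x_i$. Then $A\subseteq\delta$, and the strongly connected components are preserved. If $\delta_i$ is nullable, $\beta$ has a bracket around $x_i$ alone. So contracting the $X_i$ in $\delta$ gives back $\beta$.

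Write $\gamma$ as a bracketing $\eta$ of subexpressions $\gamma_1,\gamma_2,\dots$, each a letter, a union or an iteration. The alphabet of $\gamma_1$ is a block of $\gamma$ whose letters reach all letters outside it. The set $X_1$ is also a block of $\gamma$: it is closed in $\delta$, and $\delta_1$ is a union if $A[X_1]$ is disconnected. By Lemma 4, the two sets coincide. Deleting them and repeating shows that each $\gamma_i$ has the alphabet $X_i$. Extraction gives $A[X_i]\subseteq\gamma_i\subseteq\delta_i?$, so $\delta_i\subseteq\gamma_i$ by induction.

Put a $?$ on $x_i$ in $\eta$ whenever $\gamma_i$ is nullable, which does not change the language of $\gamma$. Contraction now gives $C\subseteq\eta\subseteq\beta?$. Hence $\beta\subseteq\eta$, and so $\delta\subseteq\gamma$.

A call in Case 2 or 3 with $k$ subcalls costs $O(km)$, and there are $O(n)$ calls in total. The calls of $\mathtt{Sore}$ have disjoint alphabets. The total time is $O(nm)$. □

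## 6 Conclusions and Further Work

Descriptive SOREs can be computed in time $O(nm)$ and descriptive CHAREs in time $O(m)$, as Freydenberger and Kötzing stated, although their algorithms have to be changed. A descriptive SORE can keep the successors of the source or the strongly connected components, but in general not both.

The factor $n$ in the SORE bound comes from processing the graph afresh in every call. We leave open whether a descriptive SORE can be found in nearly linear time.
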